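# Tight Size–Ambiguity Trade-offs for Path Models of Discontiguous Entities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how large a hypergraph for discontiguous entities must be to reach a given level of ambiguity. We consider *path models*, which include the SHARED and SPLIT models of Muis and Lu (2016): entities correspond one-to-one to left-to-right paths, and a set of entities is encoded by the union of its paths. Fix the maximum number of components $k$, the number of entities $r\ge2$, and a bound $L\ge r$ on the number of candidates that their encoding may contain. We determine the minimum number of edges up to a constant factor as the sentence length $n$ grows. For models that advance one word at a time, the optimal exponents below 2 all lie in the sequence $1,\frac32,\frac53,\frac74,\dots$. No such model with $o(n^{3/2})$ edges improves on the worst case of SHARED, which is $r^{2k}$ candidates. For $k=3$, a new model with $O(n^{3/2})$ edges reduces $r^6$ to $r^4$. We also give a tight bound on the decoding error of word-by-word models for uniformly random entities, at sizes up to order $n^{k+1}$.

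## 1 Introduction

Entities in clinical text may overlap, and may consist of several separated components. Muis and Lu (2016) handled both phenomena with a hypergraph whose size is linear in the sentence length. Each entity is a path, and the entities of a sentence are represented by the union of their paths.

The union does not always determine the entities. In Figure 1, the two paths meet in the gap between the components and then separate, so either beginning can be joined to either ending.

> [***pain***]₁ and [***swelling***]₂ in the [***knee***]₁ and [***ankle***]₂, respectively

*Figure 1: A constructed example. The SHARED encoding of these two entities also contains* pain … ankle *and* swelling … knee.

Muis and Lu reduced this ambiguity by splitting nodes according to the number of components. One can keep splitting until each entity has a private path. This removes all ambiguity, but there are $\Theta(n^6)$ possible entities with three components. It is natural to ask what lies between these extremes: *how many edges does a given reduction in ambiguity cost, and what should the extra nodes record?*

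We answer this question for worst-case ambiguity, measured by the number of candidate entities in the encoding of $r$ true ones. Our contributions are the following, with $k$ and $r$ fixed throughout:

- We propose models that divide the position of a boundary into two digits. One digit is guessed before the boundary, and the other is remembered after it.
- We prove that these models have optimal size up to a constant factor, at every level of ambiguity, in three classes of path models. The classes are models that only remember, models that may also guess, and models whose edges may also skip words. The three trade-offs differ.
- For uniformly random entities, we show that the best word-by-word model with $m$ edges has decoding error $\Theta(n/m)$, for $m$ between order $n$ and order $n^{k+1}$.

## 2 Related Work

Lu and Roth (2015) introduced mention hypergraphs for overlapping contiguous entities. Muis and Lu (2016) extended them to discontiguous entities and compared three specific models by counting their canonical encodings. They also suggested a semi-Markov extension, which motivates our third class. Muis and Lu (2017) moved the labels to the gaps between words. This removes spurious structures from the normalization term but leaves the ambiguity.

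The closest result is that of Wang and Lu (2018). Their segmental hypergraph remembers where an entity starts. It is unambiguous for contiguous entities, and has quadratic size when entity length is unrestricted. This is the case $k=b=1$ of our upper bound, and our lower bound shows that its size is optimal among path models.

Other approaches to discontiguous entities use two stages (Wang and Lu, 2019), transitions (Dai et al., 2020), or tagging schemes for restricted configurations (Corro, 2024). Cai (2026) determines the smallest lossless tag set for flat entities. We know of no earlier trade-off between size and ambiguity for discontiguous entities.

Our lower bounds build on an idea from monotone circuit complexity: a set that contains no large product of two sets needs a large circuit (Schnorr, 1976; Gashkov and Sergeev, 2012; Jukna, 2016). Lemma 4.4 is an iterated version of this idea for paths. Chains of repeated choices also govern the degree of ambiguity of finite automata (Weber and Seidl, 1991). The exponents $2-1/j$ need a further argument, given in Section 4.2. Some structural assumption is necessary, since superimposed codes (Kautz and Singleton, 1964) recover a fixed number of entities from a union of polylogarithmically many bits.

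## 3 Models

### 3.1 Path Models

We consider one entity type. A sentence of $n-1$ words has $n$ gaps, including its two ends, and we number them by $[n]=\{1,\dots,n\}$. An entity with $j$ components is identified with its set of *boundaries* $x=\{x_1<\dots<x_{2j}\}\subseteq[n]$. We allow at most $k$ components and write $d=2k$. The entities are therefore the subsets of $[n]$ of size $2,4,\dots,d$.

A **path model** is a directed multigraph whose nodes have integer positions, with one source at position $0$ and one sink at position $n$. A *full path* runs from the source to the sink. We require the following:

- Each edge goes from a position $p$ to a position $q>p$, and is labeled with a subset of $\{p+1,\dots,q\}$. A path *spells* the union of its labels.
- Every node and edge lies on a full path.
- Every full path spells an entity, and every entity is spelled by exactly one full path.

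The **size** of a model is its number of edges. The **encoding** $H(S)$ of a set $S$ of entities is the union of their paths. We distinguish three nested classes:

- **Span-level** models are arbitrary path models.
- **Word-level** models have $q=p+1$ on every edge.
- **Memory-only** models are word-level models in which the node visited by $x$ at position $p$ depends only on $x\cap[p]$ and $|x|$.

SHARED is the memory-only model whose nodes record the number of boundaries seen so far, or the symbol **X** once the entity has ended. Count zero gives the **A**-nodes, odd counts give the **B**-nodes, and the other counts give the **O**-nodes. SPLIT also records $|x|$ while the entity is in progress. The **E**- and **T**-nodes of the original presentation carry no further information.

In that presentation, a hyperedge is the set of outgoing edges used at a node. A node of large out-degree can be replaced by a binary tree with three hyperedges per node (left, right, both). So a path model of size $m$ gives a hypergraph with $O(m)$ hyperedges.

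### 3.2 Our Models

We begin with an example for three components. Write a position as two digits, $\mathrm{hi}$ and $\mathrm{lo}$, in base $\lceil\sqrt n\rceil$, and let the nodes record the states in Figure 2.

| Between | $x_1,x_2$ | $x_2,x_3$ | $x_3,x_4$ | $x_4,x_5$ | $x_5,x_6$ |
|---|---|---|---|---|---|
| State | $\mathrm{hi}(x_2)$ | $\mathrm{lo}(x_2)$ | blank | $\mathrm{hi}(x_5)$ | $\mathrm{lo}(x_5)$ |

*Figure 2: A model with $O(n^{3/2})$ edges.*

The four edges at $x_1,x_3,x_4,x_6$ now determine all six boundaries. An encoding of $r$ entities offers at most $r$ choices for each of these edges, so it contains at most $r^4$ entities.

In general, we build a graph $G_e$ for the entities with exactly $e$ boundaries, for $e=2,4,\dots,d$. We then identify the sources of these graphs, and likewise their sinks.

**The digits.** A *plan* divides the real interval $[0,e]$ into consecutive closed intervals, called *parts*, each of length at least 1. Boundary $j$ owns the unit interval $U_j=[j-1,j]$.

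If $U_j$ lies within a part, we give $x_j$ to that part as a single digit. Otherwise $U_j$ is cut at exactly one point $j-1+\theta$ with $0<\theta<1$, and we call boundary $j$ *divided*. With $M_j=\lceil n^{1-\theta}\rceil$, set

$$\mathrm{hi}(x_j)=\lfloor (x_j-1)/M_j\rfloor,\qquad \mathrm{lo}(x_j)=(x_j-1)\bmod M_j .$$

We give $\mathrm{hi}(x_j)$ to the left part and $\mathrm{lo}(x_j)$ to the right part. These digits take at most $2n^\theta$ and $2n^{1-\theta}$ values.

Let $x[Q]$ be the tuple of digits given to a part $Q$. It takes at most $4n^{|Q|}$ values, where $|Q|$ is the length of $Q$. Together these tuples determine $x$.

A part is *anchored* if it contains some $U_j$, and the largest such $j$ is its *anchor*. Any other part is *floating*. A floating part contains exactly one integer $i$, which lies in its interior, and its digits are $\mathrm{lo}(x_i)$ and $\mathrm{hi}(x_{i+1})$.

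**The nodes.** At position $p$, entity $x$ is in *stage* $i=|x\cap[p]|$. It visits the node $(p,i,\sigma)$, where the state $\sigma$ is defined as follows:

1. If $i$ is interior to no part, then $\sigma$ is blank.
2. If $i$ is interior to a part $Q$ with anchor $j>i$, then $\sigma$ lists the digits of $x_1,\dots,x_i$ that were given to $Q$.
3. If $i$ is interior to a part with anchor $i$, then $\sigma=\mathrm{hi}(x_{i+1})$.
4. If $i$ is interior to a floating part, then $\sigma=*$ when $\lfloor p/M_{i+1}\rfloor=\mathrm{hi}(x_{i+1})$, and $\sigma=\mathrm{lo}(x_i)$ otherwise.

**The edges.** Consecutive nodes of $x$ are joined by an edge. If $p\in x$, the edge into position $p$ is a *boundary edge* with label $\{p\}$. Otherwise its label is empty. The graph $G_e$ is the union of these paths over all $x$ with $|x|=e$.

**Lemma 3.1.** *Every full path of $G_e$ is the path just defined for the set that it spells. Hence the construction gives a word-level model.*

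*Proof.* The stage rises from $0$ to $e$, by one on each boundary edge and on no other edge. So the path spells a set $y$ of size $e$ and has the correct stages. We check its states, using the fact that each of its edges lies on the path of some entity. Case 1 is immediate.

In case 2, an empty edge copies the state. A boundary edge into the stage appends the appropriate digit of its own position, starting from the empty list at the first stage interior to $Q$. The states are correct by forward induction.

In case 3, the state is constant during the stage. The boundary edge that ends the stage forces it to be $\mathrm{hi}(y_{i+1})$.

In case 4, the last node of the stage has state $*$. Follow an empty edge backward from position $p$. A state $*$ is preceded by $*$ exactly when $M_{i+1}\nmid p$, and a digit is preceded by the same digit. Thus $*$ occurs at the correct positions. If a digit occurs, the boundary edge that begins the stage forces it to be $\mathrm{lo}(y_i)$. ∎

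### 3.3 Interpreting Output Structures

Let $\mathrm{All}(S)$ be the set of entities whose paths lie in $H(S)$. This is the largest set with the same encoding as $S$, and it is the output of the ALL heuristic of Muis and Lu (2016).

**Lemma 3.2.** *If every plan has at most $b$ parts, then $|\mathrm{All}(S)|\le|S|^b$ for every $S$.*

*Proof.* For each part $Q$, each path of $G_e$ has a *key edge* from which $x[Q]$ can be read.

If $Q$ has anchor $j$, the key edge is the $j$-th boundary edge. Its position is $x_j$, its tail holds any earlier digits of $Q$, and its head holds the later digit if there is one.

If $Q$ is floating and contains $i$, the key edge enters the first node of stage $i$ with state $*$. Its position gives $\mathrm{hi}(x_{i+1})$. It is either the boundary edge at $x_i$, or an empty edge whose tail holds $\mathrm{lo}(x_i)$.

Whether an edge is a key edge for $Q$ depends only on its endpoints. So if $y\in\mathrm{All}(S)$ has size $e$, then for each $Q$ some $x\in S$ of size $e$ has $x[Q]=y[Q]$. If $S$ has $r_e$ entities of size $e$, this gives $|\mathrm{All}(S)|\le\sum_e r_e^b\le|S|^b$. ∎

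### 3.4 Model Size

**Lemma 3.3.** *Suppose all parts have length at most $a$. If all parts are anchored, the model has size $O(n^a)$. In any case, there is a span-level model of size $O(n^a)$ with the same sets $\mathrm{All}(S)$.*

*Proof.* Call an edge *idle* if it is empty and keeps the state. The other edges of $G_e$ are of three kinds:

- A boundary edge with $U_j\subseteq Q$. It is determined by $j$ and $x[Q]$.
- The edge of a divided boundary $j$. Its tail state is $\mathrm{hi}(x_j)$ or $*$, and its head state is $\mathrm{lo}(x_j)$ or $*$. There are at most $4n$ such edges for each $j$.
- An empty key edge of a floating part $Q$. It enters position $M_{i+1}\,\mathrm{hi}(x_{i+1})$ and is determined by $x[Q]$.

So $O(n^a)$ edges are not idle. If all parts are anchored, every state omits the anchor of its part and takes at most $4n^{a-1}$ values. There are then $O(n^a)$ idle edges as well.

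For the second claim, repeatedly remove a node with one incoming and one outgoing edge, merging the two edges and uniting their labels. This preserves full paths and the sets $\mathrm{All}(S)$. It also preserves $E-V$, where $E$ and $V$ count the edges and nodes of $G_e$. Initially each node has at most one incoming idle edge, so $E-V=O(n^a)$. At the end, each node other than the source and sink has degree at least 3. Hence $2E\ge3(V-2)$, that is, $E\le3(E-V)+6$. ∎

## 4 Model Ambiguity

We measure the ambiguity of a model $G$ by its **list size**

$$L_G(r)=\max_{|S|\le r}|\mathrm{All}(S)|.$$

This controls the worst-case precision of ALL when it is given the gold encoding.

Both SHARED and SPLIT have list size exactly $r^d$ when $n\ge dr$. For the upper bound, a candidate has at most $r$ choices for its last boundary edge. That edge fixes the number of boundaries, and each earlier boundary edge has at most $r$ choices. For equality, take the entities $\{t,r+t,\dots,(d-1)r+t\}$ with $t\in[r]$.

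For $1\le b\le d$, define one exponent for each class:

$$a_{\rm mem}=\left\lceil\frac db\right\rceil,\qquad
a_{\rm word}=\begin{cases}\dfrac db & \text{if } b\le k,\\[2mm] 2-\dfrac1{\lceil b/(2b-d)\rceil} & \text{if } b>k,\end{cases}\qquad
a_{\rm span}=\frac db .$$

**Theorem 4.1.** *Fix $k\ge1$, $r\ge2$ and $L\ge r$, and let $b=\min(d,\lfloor\log_rL\rfloor)$. In each of the three classes, the minimum size of a path model with $L_G(r)\le L$ is $\Theta(n^a)$, where $a$ is the exponent of that class. More precisely, in each class:*

*(i) For $1\le b\le d$, a single model of size $O(n^a)$ has $L_G(r)\le r^b$ for all $r$. The implied constant depends only on $k$.*

*(ii) Let $1\le b<d$ and $h=\lfloor n/(2d)\rfloor\ge r\ge2$. In every model of size less than $h^a/(d^3r^2)$, some set $S$ of $r$ entities has $|\mathrm{All}(S)|\ge r^{b+1}$, and at least $(r!)^b$ sets of $r$ entities have the encoding $H(S)$.*

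| | $b=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $k=3$, memory-only | 6 | 3 | 2 | 2 | 2 | 1 | | |
| $k=3$, word-level | 6 | 3 | 2 | 3/2 | 3/2 | 1 | | |
| $k=3$, span-level | 6 | 3 | 2 | 3/2 | 6/5 | 1 | | |
| $k=4$, memory-only | 8 | 4 | 3 | 2 | 2 | 2 | 2 | 1 |
| $k=4$, word-level | 8 | 4 | 8/3 | 2 | 5/3 | 3/2 | 3/2 | 1 |
| $k=4$, span-level | 8 | 4 | 8/3 | 2 | 8/5 | 4/3 | 8/7 | 1 |

*Table 1: The exponent of the optimal size for list size $r^b$.*

Taking $b=d-1$ and $b=1$ in part (ii) gives the two ends of the trade-off.

**Corollary 4.2.** *Fix $k$ and $r\ge2$. For large $n$, word-level models of size $o(n^{3/2})$ and memory-only models of size $o(n^2)$ have list size at least that of SHARED. A path model that gives distinct encodings to all two-entity sets has size $\Omega(n^{2k})$.*

Thus enlarging SHARED by a constant factor within the word-level class, as SPLIT does, cannot improve its worst case. At the other end, decoding just two entities exactly costs as much, up to a constant factor, as decoding any number of them.

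### 4.1 Upper Bounds

*Proof of Theorem 4.1(i).* By Lemmas 3.1–3.3, it suffices to give a suitable plan for each $e\le d$, with at most $b$ parts of length at most $a$. Put $b'=\min(b,e)$.

**Memory-only.** Use at most $b$ parts with integer endpoints and length at most $\lceil d/b\rceil$. All parts are anchored and only cases 1 and 2 occur, so the model is memory-only.

**Span-level.** Use $b'$ equal parts. Their length lies between $1$ and $d/b$.

**Word-level.** Here every part must be anchored. If $e\ge2b$, use $b$ equal parts. Their length lies between $2$ and $d/b$, so each contains some $U_j$.

If $e<2b$, let $s=2b'-e$, so that $1\le s\le b'$. Write $b'$ as a sum of $s$ positive integers, each at most $\lceil b'/s\rceil$. For each summand $j$, take a block of length $2j-1$ and cut it into $j$ equal parts. Laid end to end, the blocks have total length $2b'-s=e$.

Measured from the start of its block, the $i$-th part is

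$$\left[\,2i-2-\tfrac{i-1}{j},\ \ 2i-\tfrac ij\,\right].$$

It contains $[2i-2,2i-1]$, so it is anchored. Its length is at most $2-1/\lceil b'/s\rceil$. This is at most $a_{\rm word}$: if $b\le k$ then $a_{\rm word}\ge2$, and if $b>k$ then $b'/s\le b/(2b-d)$. ∎

### 4.2 Lower Bounds

Fix a model of size $m$, and let $b,r,h$ be as in part (ii). Call a pair of nodes $(u,v)$ *thick* if there are at least $r$ paths from $u$ to $v$. A *chain* is a sequence of nodes $v_0,\dots,v_{b+1}$, starting at the source, in which all consecutive pairs are thick.

**Lemma 4.3.** *If the model has a chain, the conclusion of part (ii) holds.*

*Proof.* Number $r$ distinct paths for each of the $b+1$ pairs, and fix one path from $v_{b+1}$ to the sink. Let the $t$-th entity of $S$ use path $t$ for every pair. All $r^{b+1}$ combinations are full paths in $H(S)$, and they spell distinct entities. Renumbering the paths of the last $b$ pairs gives $(r!)^b$ distinct sets with the same encoding. ∎

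From now on we assume that there is no chain, and show that $m\ge h^a/(d^3r^2)$.

**Pivots.** Follow the path of an entity from the source $v_0$. Let $v_i$ be the first node after $v_{i-1}$ for which $(v_{i-1},v_i)$ is thick, and continue while such a node exists. We call the edges of the path that enter $v_1,v_2,\dots$ the *pivots* of the entity. Since there is no chain, each entity has at most $b$ pivots.

**Lemma 4.4.** *Fix nodes $u,v$ and an integer $c\ge0$. The entities that visit $u$ and then $v$, with exactly $c$ pivots in between, use at most $m^cr^{c+1}$ distinct paths from $u$ to $v$.*

*Proof.* Suppose an entity has no pivot between two of its nodes $u'$ and $v'$. Let $v_i$ be the last of $v_0,v_1,\dots$ at or before $u'$. Then $(v_i,v')$ is not thick. Neither is $(u',v')$, because distinct paths from $u'$ extend backward to distinct paths from $v_i$.

There are at most $m^c$ choices for the sequence of pivots. These fix the endpoints of the remaining $c+1$ pieces, and each piece then has fewer than $r$ choices. ∎

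**Span-level models.** There are at least $\binom nd\ge h^d$ entities. Applying Lemma 4.4 to the source and the sink gives

$$h^d\le\sum_{c=0}^b m^cr^{c+1}\le d\,r\,(rm)^b .$$

So $m\ge h^{d/b}/(dr^2)$. This also settles word-level models with $b\le k$.

**Zones.** In a word-level model, every full path visits every position, and many positions have few nodes. There are at most $m$ nodes besides the source. So for each $1\le i<d$ we can choose a position $p_i$ with $(2i-1)h<p_i\le2ih$ that has at most $m/h$ nodes. Put $p_0=0$ and $p_d=n$.

*Zone* $i$ is the set $\{p_{i-1}+1,\dots,p_i\}$, which has at least $h$ elements. An edge belongs to the zone of the position that it enters. An entity is *spread* if it has one boundary in each zone.

**Memory-only models.** Let $a=a_{\rm mem}$ and $\ell=a-1$, so that $\ell\ge1$ and $b\ell<d$. Suppose that $m\le h^a/r$. We build a chain, starting from the source $v_0$.

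Assume that $i<b$ and that boundaries have been fixed in the first $i\ell$ zones. All spread entities with this prefix visit the same node $v_i$ at position $p_{i\ell}$. The next $\ell$ zones can be filled in at least $h^\ell$ ways, which give distinct paths from $v_i$ to position $p_{(i+1)\ell}$. That position has at most $m/h\le h^\ell/r$ nodes, so some node $v_{i+1}$ receives at least $r$ of these paths. Extend the prefix by one of them.

After $b$ steps at least one zone remains. There are then at least $h\ge r$ paths from $v_b$ to the sink, which completes a chain. This contradiction shows that $m>h^a/r$.

**Word-level models with $b>k$.** Counting whole paths is now too weak. We count within a run of consecutive zones that has few pivots. For a run $J$, let $\beta(J)$ be the number of its two end positions that are neither $0$ nor $n$.

**Lemma 4.5.** *Let $k<b<d$, and let $c_1,\dots,c_d$ be nonnegative integers with sum at most $b$. Some nonempty run $J$ has $\beta(J)\ge1$ and*

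$$\frac{|J|+\beta(J)}{\sum_{i\in J}c_i+\beta(J)}\ \ge\ a_{\rm word}.$$

*Proof.* Recall that $a_{\rm word}<2$. If $c_1=0$ or $c_d=0$, that zone alone gives ratio 2. Otherwise, two adjacent zeros would also give ratio 2. Assume that neither situation occurs.

Call a maximal run of the form $0,1,0,\dots,1,0$ a *cluster*, allowing a single $0$. The clusters are disjoint and contain all the zeros, of which there are at least $d-b\ge1$. Let $g$ be the number of clusters.

Give entry $i$ the weight $2c_i-1$. The total weight is at most $s=2b-d$, and it decomposes as follows:

- Each cluster has weight $-1$.
- Consecutive clusters are separated by a nonempty run of positive entries other than a single $1$. Such a run has weight at least 2.
- The runs before the first cluster and after the last cluster each have weight at least 1.

Therefore $s\ge-g+2(g-1)+2=g$. So some cluster has $t\ge(d-b)/s=b/s-1$ zeros, which means $t+1\ge\lceil b/s\rceil$. This cluster has length $2t-1$, sum $t-1$, and $\beta=2$. Its ratio is

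$$\frac{2t+1}{t+1}=2-\frac1{t+1}\ \ge\ a_{\rm word}.\qquad∎$$

Apply Lemma 4.5 to each spread entity, with $c_i$ its number of pivots in zone $i$. This assigns to the entity a run $J$ and a count $c=\sum_{i\in J}c_i<d$. There are at most $d^3$ pairs $(J,c)$, so one pair is assigned to at least a fraction $d^{-3}$ of the spread entities. Fix this pair and write $\beta=\beta(J)$.

The restriction of a uniformly random spread entity to the zones in $J$ is uniform on at least $h^{|J|}$ values. The entities assigned to $(J,c)$ therefore use at least $h^{|J|}/d^3$ distinct paths across $J$. These paths have at most $(m/h)^\beta$ possible pairs of end nodes. By Lemma 4.4,

$$h^{|J|}/d^3\ \le\ (m/h)^\beta\,m^c\,r^{c+1}.$$

Since $\beta\ge1$, it follows that

$$(rm)^{c+\beta}\ \ge\ h^{|J|+\beta}/d^3\ \ge\ h^{a_{\rm word}(c+\beta)}/d^3 .$$

Hence $m\ge h^{a_{\rm word}}/(d^3r)$. This proves part (ii) in all three classes.

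*Completing the proof of Theorem 4.1.* Since $r^b\le L$, part (i) gives the upper bound. If $b<d$, then $L<r^{b+1}$ and part (ii) gives the lower bound. If $b=d$, all three exponents equal 1. Every gap belongs to some entity of size 2, and hence to an edge label of size at most 2. So every model has at least $n/2$ edges. ∎

## 5 Ambiguity on Random Entities

Theorem 4.1 concerns the worst case, where extra edges help only at certain thresholds. On random entities, the error instead falls steadily as edges are added.

Let $S$ consist of $r$ independent, uniformly random entities. The *error* of a model is the least probability of failing to recover $S$ from $H(S)$, over all decoding rules.

**Theorem 5.1.** *Fix $k\ge1$ and $r\ge2$. There are constants $C,\gamma>0$ such that, for large $n$ and $Cn\le m\le\gamma n^{k+1}$, the least error of a word-level model of size at most $m$ is $\Theta(n/m)$. This order is attained by a memory-only model with the ALL heuristic.*

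*Proof.* For the upper bound, let $C=2(d+1)$ and $w=\lfloor m/(Cn)\rfloor$. Choose a uniformly random function $\phi:[n]\to\mathbb Z_w$. At position $p<n$, let $x$ visit the node

$$\Big(p,\ |x\cap[p]|,\ \sum_{q\in x\cap[p]}\phi(q)\Big),$$

and take the union of these paths with a common sink. Each node is determined by the preceding node and the edge label. The last edge of a full path ensures that the set it spells has an allowed size. So this is a memory-only model, and it has at most $2(d+1)wn\le m$ edges.

For two entities $x,y$, the pair of prefixes $(x\cap[p],\,y\cap[p])$ changes at most $2d$ times as $p$ grows. Two different prefixes have the same sum with probability $1/w$. Therefore, except with probability at most $dr^2/w$, no two entities of $S$ meet with different prefixes before the sink.

In that event, each node of $H(S)$ other than the sink has at most one incoming edge. Each full path of $H(S)$ is then determined by its last edge, so $\mathrm{All}(S)=S$. By averaging, some fixed $\phi$ has error at most $dr^2/w=O(n/m)$.

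For the lower bound, choose zones as in Section 4.2. Choose $\gamma$ so that $m\le h^{k+1}/4$. Say that the first two sampled entities $x,y$ *cross* if both are spread, they visit the same node at position $p_k$, and they differ both in the first $k$ zones and in the last $k$ zones.

Both are spread with probability $\Omega(1)$. Given this, they visit the same node at $p_k$ with probability at least $h/m$, by the Cauchy–Schwarz inequality. They agree on a given side with probability at most $h^{-k}$. So they cross with conditional probability at least

$$h/m-2h^{-k}\ \ge\ h/(2m).$$

Exchanging the suffixes of a crossing pair at $p_k$ gives a crossing pair $x',y'\notin\{x,y\}$ with the same union of paths. For large $n$, the other $r-2$ samples avoid $\{x,y,x',y'\}$ with probability at least $1/2$. On the resulting event, which has probability $\Omega(n/m)$, the exchange is a probability-preserving involution that changes $S$ but not $H(S)$. Every decoding rule fails on at least half of this event. ∎

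## 6 Conclusions and Future Work

We determined, up to a constant factor, how many edges a path model needs for each worst-case list size when the numbers of components and entities are fixed. SHARED is optimal among word-level models of size $o(n^{3/2})$. For $k\ge2$, the first improvement appears at order $n^{3/2}$, and memory-only models cannot achieve it at that size. Edges that skip words, as in a semi-Markov model, give the exponent $2k/b$ throughout.

These results are asymptotic and concern representation only. We have not trained the new models, and we make no claim about their accuracy at the sentence lengths found in clinical corpora. The lower bounds use the one-to-one correspondence between entities and left-to-right paths, so they do not cover decoders that discard paths by an additional test. We leave such decoders, and the error on random entities at sizes above $n^{k+1}$, for future work.
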